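\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Cov}{Cov}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\begin{center}
\Large\textbf{Optimal Designs for Prediction in Multiple Group Random Coefficient Regression Models with Arbitrary Covariance Structure}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{quote}
\textbf{Abstract:} We determine the $A$-, $D$- and $E$-optimal group weights for predicting individual treatment effects in random coefficient models with a control group and any number of treatments. The random effects may be correlated, and the groups may differ in size and in error variance. For uncorrelated effects with a common treatment variance and homoscedastic errors, the $D$- and $E$-optimal weights have closed forms. In this case the maximin $E$-efficient design assigns one quarter of the individuals to the control, whatever the number of treatments.
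\end{quote}

\section{Introduction}

Random coefficient regression (RCR) models describe experiments in which every individual has its own response parameters. In a multiple group model each individual receives one of several treatments or serves as a control, as happens in cluster randomized trials. We ask how large the groups should be if the effect of every treatment on every individual is to be predicted.

For a single group, optimal designs for \textit{prediction} go back to Gladitz and Pilz \cite{GP}, who took the population mean as known, and to Prus and Schwabe \cite{PS}, who did not. Kiefer's criteria and minimax criteria for this situation appear in \cite{Pvar} and \cite{Pmm}.

For the \textit{estimation} of mean treatment effects the allocation problem is that of a one-way layout. Rosa and Harman \cite{RH} and Rosa \cite{Ro} found optimal proportions for various systems of contrasts. Unequal variances were treated by Fackle-Fornius and Nyquist \cite{FN} and by Schou and Marschner \cite{SM}. Optimality conditions for the designs used within the groups of a mixed model are given in \cite{Peq} and, for prediction with two groups, in \cite{Pmv}.

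The work closest to ours is that of Prus \cite{P}, who posed the problem of optimal group sizes for prediction. That paper assumes uncorrelated random effects, a common variance of the treatment effects, homoscedastic errors and treatment groups of equal size. It derives the $A$-criterion for any number of treatments, and the $D$- and $E$-optimal weights for one treatment (Theorems~13 and~15 there). The sequel \cite{Ptwo} treats the $A$- and $D$-criteria for two groups with uncorrelated responses and unequal error variances. General covariance matrices and designs that are robust against unknown variances are left open in both papers, and more than two groups in \cite{Ptwo}. We know of no later solution.

Here we find the $A$-, $D$- and $E$-optimal designs without any of these restrictions (Theorems~\ref{tA}--\ref{tE}). The main tool is a formula for the characteristic polynomial of the mean squared error matrix (Theorem~\ref{tchar}). It also shows that Kiefer's criteria of order $0\le p\le2$ are convex in the weights, a property that can fail for large $p$. For the model of \cite{P} we obtain explicit weights for any number of treatments, prove that balanced treatment groups are optimal for all of Kiefer's criteria, and determine maximin efficient designs (Theorems~\ref{thom}, \ref{tbal} and~\ref{tmm}).

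Section~2 introduces the model, and Section~3 gives the predictor and the spectrum of its mean squared error matrix. The design results and two examples are in Section~4, followed by a discussion in Section~5. Longer proofs are collected in the Appendix.

\section{Model Specification}

There are $N$ individuals in $J\ge2$ groups of sizes $n_1,\dots,n_J\ge1$. Put $q=J-1$. Groups $1,\dots,q$ are treated and group $J$ is the control. An individual $i$ in group $j$ yields the $K_j$ observations
\[
Y_{jik}=\mu_i+\alpha_{ji}+\varepsilon_{jik}\quad(j\le q),\qquad Y_{Jik}=\mu_i+\varepsilon_{Jik},\qquad k=1,\dots,K_j .
\]
The errors in group $j$ have mean zero and variance $\sigma_j^2>0$. As in \cite{P}, each individual has a full vector $\Psi_i=(\alpha_{1i},\dots,\alpha_{qi})^\top$ of treatment effects, including those of treatments it does not receive. The vectors $\theta_i=(\mu_i,\Psi_i^\top)^\top$ have an unknown mean $(\mu,\Psi_0^\top)^\top$ and a given covariance matrix
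\[
\Cov(\theta_i)=\begin{pmatrix}u&g^\top\\ g&V\end{pmatrix},
\]
of which we only require that $V$ be nonsingular. All the vectors $\theta_i$ and all the errors are mutually uncorrelated. We write $v_{\max}$ for the largest eigenvalue of $V$, $\preceq$ for the Loewner order, $\oplus$ for the direct sum, $e_j$ for the unit vectors and $\one$ for the vector of ones.

Let $\bar Y_{j,i}$ be the mean observation of individual $i$ in group $j$, and let $\bar Y_j$ be the group mean. Define $a_j=\mathrm{var}(\bar Y_{j,i})$, $c_j=\Cov(\Psi_i,\bar Y_{j,i})$ and contrast vectors $\ell_j$. Explicitly,
\begin{align*}
a_j&=u+2g_j+V_{jj}+\sigma_j^2/K_j,& c_j&=g+Ve_j,& \ell_j&=e_j\qquad(j\le q),\\
a_J&=u+\sigma_J^2/K_J,& c_J&=g,& \ell_J&=-\one .
\end{align*}
Unless stated otherwise, sums over groups run from $1$ to $J$. We have
\begin{equation}\label{key}
\sum_j c_j\ell_j^\top=V .
\end{equation}
If $\lambda$ is not an eigenvalue of $V$, put
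\[
a_j(\lambda)=a_j+c_j^\top(\lambda I-V)^{-1}c_j .
\]
In particular $\tau_j:=a_j(0)=\sigma_j^2/K_j+u-g^\top V^{-1}g$ is positive.

Up to a scale factor, the model of \cite{P} is the case $g=0$, $V=vI$, $K_j=K$, $\sigma_j^2=1$. We call it the \textit{homogeneous model} and use for it the abbreviations
\[
a=u+\frac1K,\qquad r=\frac va=\frac{Kv}{Ku+1}.
\]

\section{Estimation and Prediction}

The best linear unbiased estimator (BLUE) and predictor (BLUP) take the following form.

\begin{thm}\label{tblup}
The BLUE of $\Psi_0$ is $\hat\Psi_0=\sum_j\ell_j\bar Y_j$. For an individual $i$ in group $j$ the BLUP of $\Psi_i$ is
\[
\hat\Psi_i=\hat\Psi_0+\frac{c_j}{a_j}\,(\bar Y_{j,i}-\bar Y_j).
\]
\end{thm}

Let $M$ be the $Nq\times Nq$ covariance matrix of the stacked prediction errors $\hat\Psi_i-\Psi_i$. Let $\mathcal W$ be the set of vectors $w=(w_1,\dots,w_J)$ with positive entries summing to one. For $w\in\mathcal W$ define
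\[
P(w)=\sum_j\frac{a_j}{w_j}\ell_j\ell_j^\top,\qquad
P(\lambda,w)=\sum_j\frac{a_j(\lambda)}{w_j}\ell_j\ell_j^\top,\qquad
S_j=V-\frac{c_jc_j^\top}{a_j}.
\]
Let $U$ and $C$ be the $Jq\times q$ matrices whose $j$-th blocks are $\sqrt{w_j}\,I_q$ and $c_j\ell_j^\top/\sqrt{w_j}$, and put
\[
R(w)=I_J\otimes V+UP(w)U^\top-UC^\top-CU^\top .
\]
Since $U^\top U=I$ and, by \eqref{key}, $U^\top C=V$, we have
\begin{equation}\label{trR}
U^\top R(w)U=P(w)-V,\qquad \tr R(w)=\tr P(w)+(J-2)\tr V .
\end{equation}

\begin{thm}\label{tmse}
Let $w_j=n_j/N$. Then $\Cov(\hat\Psi_0)=P(w)/N$, and $M$ is orthogonally similar to
\[
R(w)\oplus(I_{n_1-1}\otimes S_1)\oplus\dots\oplus(I_{n_J-1}\otimes S_J).
\]
\end{thm}

The next theorem reduces the spectrum of $R(w)$ to a $q\times q$ matrix that is affine in the reciprocal weights.

\begin{thm}\label{tchar}
For every $w\in\mathcal W$ the matrix $R(w)$ is positive definite. If $\lambda$ is not an eigenvalue of $V$, then
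\begin{equation}\label{char}
\det(\lambda I-R(w))=\det(\lambda I-V)^q\,\det T(\lambda,w),
\end{equation}
where
\[
T(\lambda,w)=\lambda^2(\lambda I-V)^{-1}-P(\lambda,w).
\]
Consequently, for $w_j=n_j/N$,
\[
\det(\lambda I-M)=\det(\lambda I-V)^{N-1}\,\det T(\lambda,w)\prod_j\left(\frac{a_j(\lambda)}{a_j}\right)^{n_j-1}.
\]
\end{thm}

Theorems~\ref{tblup}--\ref{tchar} are proved in Appendix~\ref{A1}. The matrix $P(w)/N$ is the covariance matrix known from the heteroscedastic one-way layout, so from now on we consider prediction only.

\section{Optimal Design}

An exact design is a vector of group sizes, which we identify with the weights $w_j=n_j/N$. An approximate design is any $w\in\mathcal W$. Following \cite{P}, we extend criteria to approximate designs by writing $Nw_j$ for $n_j$. By Theorem~\ref{tmse}, Kiefer's criteria \cite{K} in the forms $\tr M^p$ and $\ln\det M$ become
\begin{align*}
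\Phi_p(w)&=\tr R(w)^p+\sum_j(Nw_j-1)\tr S_j^p\qquad(0<p<\infty),\\
\Phi_0(w)&=\ln\det R(w)+\sum_j(Nw_j-1)\ln\det S_j .
\end{align*}
We also put $\Phi_\infty(w)=\lambda_{\max}(R(w))$. For exact designs this equals $\lambda_{\max}(M)$, because $S_j\preceq V$ and $\Phi_\infty\ge v_{\max}$ (Lemma~\ref{lE} below). The $A$-, $D$- and $E$-criteria are $\mathrm A=\Phi_1$, $\mathrm D=\Phi_0$ and $\mathrm E=\Phi_\infty$. Optimality refers to $\mathcal W$ unless exact designs are mentioned.

Each criterion tends to infinity at the boundary of $\mathcal W$. This follows from \eqref{trR} for $p>0$ and from \eqref{D} below for $p=0$. Hence optimal designs exist.

\subsection{$A$-criterion}

\begin{thm}\label{tA}
With $\beta_j=\|c_j\|^2/a_j$, the $A$-criterion for prediction is
\[
\mathrm A(w)=(N-2)\tr V+\sum_j\left(\frac{a_j\|\ell_j\|^2}{w_j}-(Nw_j-1)\beta_j\right).
\]
The unique $A$-optimal design is
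\[
w_j^*=\|\ell_j\|\sqrt{\frac{a_j}{\nu-N\beta_j}},
\]
where $\nu>N\max_j\beta_j$ is determined by $\sum_jw_j^*=1$. An $A$-optimal exact design is obtained by starting with one individual per group and adding each further individual to a group for which $\beta_j+Na_j\|\ell_j\|^2/(n_j(n_j+1))$ is currently largest.
\end{thm}

\begin{proof}
The criterion follows from \eqref{trR} and $\tr S_j=\tr V-\beta_j$. It is strictly convex, and $w^*$ solves the Lagrange equations. The sum of the stated weights decreases from $\infty$ to $0$ as $\nu$ increases, so $\nu$ is unique.

The rule for exact designs is marginal allocation \cite{F}. The quantity in the rule is the gain from enlarging group $j$ by one. It depends on no other group size and decreases in $n_j$. The rule therefore collects the $N-J$ largest of all possible gains.
\end{proof}

\subsection{$D$- and $E$-criterion}

\begin{thm}\label{tD}
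With $d_0=(N-1)\ln\det V+\sum_j\ln a_j$, the $D$-criterion for prediction is
\begin{equation}\label{D}
\mathrm D(w)=d_0-N\sum_jw_j\ln\frac{a_j}{\tau_j}-\sum_j\ln w_j+\ln\sum_j\frac{w_j}{\tau_j}.
\end{equation}
The $D$-optimal design is the unique $w\in\mathcal W$ for which
\[
\frac1{w_j}+N\ln\frac{a_j}{\tau_j}-\frac{1}{\tau_j\sum_kw_k/\tau_k}
\]
does not depend on $j$. If $\sigma_j^2/K_j$ is the same in all groups, this design is
\begin{equation}\label{wD}
w_j^*=\frac1{\nu-N\ln a_j},
\end{equation}
where $\nu>N\max_j\ln a_j$ is determined by $\sum_jw^*_j=1$. In that case the rule of Theorem~\ref{tA}, applied to the quantities $a_j(1+1/n_j)$, gives a $D$-optimal exact design.
\end{thm}

\begin{proof}
At $\lambda=0$, formula \eqref{char} gives $\det R(w)=(\det V)^q\det P(0,w)$. The determinant formula for rank-one updates yields
\[
\det S_j=\frac{\tau_j}{a_j}\det V,\qquad \det P(0,w)=\prod_j\frac{\tau_j}{w_j}\cdot\sum_j\frac{w_j}{\tau_j},
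\]
and \eqref{D} follows. By Theorem~\ref{tconv} below, $\mathrm D$ is strictly convex. Its minimizer is thus the only solution of the Lagrange equations, which are the stated condition.

If $\sigma_j^2/K_j$ is constant, so is $\tau_j$. Then $\mathrm D(w)$ equals $-\sum_j(Nw_j\ln a_j+\ln w_j)$ up to a constant, and we conclude as for Theorem~\ref{tA}.
\end{proof}

Note that \eqref{wD} involves only the variances $a_j$ of the observed individual means. The correlations between an individual's responses to different treatments, which cannot be estimated from such an experiment, do not affect this design.

For the $E$-criterion let $L=(\ell_1,\dots,\ell_J)$ and
\[
Q(\lambda)=\lambda^{-2}L^\top(\lambda I-V)L .
\]

\begin{lem}\label{lE}
Every design satisfies $\mathrm E(w)\ge v_{\max}$. For $\lambda>v_{\max}$,
\[
\mathrm E(w)\le\lambda\quad\Longleftrightarrow\quad Q(\lambda)\preceq\diag\left(\frac{w_1}{a_1(\lambda)},\dots,\frac{w_J}{a_J(\lambda)}\right).
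\]
The equivalence also holds with both inequalities strict.
\end{lem}

The optimal value is the root of a scalar equation. For $\lambda>v_{\max}$ put
\begin{equation}\label{gamma}
\gamma(\lambda)=\max\{\tr(Q(\lambda)Z):\ Z\succeq0,\ Z_{jj}=a_j(\lambda),\ j=1,\dots,J\}.
\end{equation}

\begin{thm}\label{tE}
The $E$-optimal design $w^*$ for prediction is unique and does not depend on $N$.
\begin{enumerate}
\item[(a)] If $J=2$, $-V<g<0$ and $a_1/(V+g)-a_2/g\le2$, then $w^*=(1+g/V,\,-g/V)$ and $\mathrm E(w^*)=V$.
\item[(b)] In all other cases, the equation $\gamma(\lambda)=1$ has exactly one root $\lambda^*>v_{\max}$. We have $\mathrm E(w^*)=\lambda^*$ and
\[
w_j^*=(Q(\lambda^*)Z^*)_{jj},
\]
where $Z^*$ is any maximizer in \eqref{gamma} at $\lambda^*$.
\item[(c)] Suppose in (b) that $V$ has no positive off-diagonal entry, for example that $V$ is diagonal. Put $d_j(\lambda)=\sqrt{a_j(\lambda)}+\sqrt{a_J(\lambda)}$ for $j\le q$. Then the equation for $\lambda^*$ and the treatment weights are
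\begin{equation}\label{rank1}
\lambda^2=d(\lambda)^\top(\lambda I-V)\,d(\lambda),\qquad
w_j^*=\frac{\sqrt{a_j(\lambda^*)}}{(\lambda^*)^2}\,e_j^\top(\lambda^*I-V)\,d(\lambda^*).
\end{equation}
\end{enumerate}
\end{thm}

Lemma~\ref{lE} and Theorem~\ref{tE} are proved in Appendix~\ref{A2}.

In the homogeneous model the equations can be solved. Write
\[
w(x)=(x/q,\dots,x/q,\,1-x),\qquad 0<x<1,
\]
for the design that divides the total weight $x$ equally among the treatments.

\begin{thm}\label{thom}
In the homogeneous model with any $J\ge2$, the $D$- and $E$-optimal designs for prediction are $w(x_D)$ and $w(x_E)$, where
\begin{align}
x_D&=\frac{t-J+\sqrt{(t-J)^2+4qt}}{2t},& t&=N\ln(1+r),\label{xD}\\
x_E&=\frac{1+z}{2},& z&=\frac{r}{r+2+2\sqrt{1+r-r/q}}.\label{xE}
\end{align}
The minimal value of the $E$-criterion is $\lambda^*=qv/z$.
\end{thm}

\begin{proof}
By \eqref{wD} the $D$-optimal treatment weights are equal, and their sum satisfies $q/x+t=1/(1-x)$. The positive root is \eqref{xD}.

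For the $E$-criterion take $\lambda=\lambda^*$ and let $A_j=(\lambda-v)a_j(\lambda)$. Then $A_J=a(\lambda-v)$ and $A_1=\dots=A_q=A_J+v\lambda$. Equation \eqref{rank1} says $\sqrt{A_1}+\sqrt{A_J}=\lambda/\sqrt q$, and hence $\sqrt{A_1}-\sqrt{A_J}=v\sqrt q$. Subtracting gives $\lambda>qv$ and
\begin{equation}\label{quad}
(\lambda-qv)^2=4qa(\lambda-v).
\end{equation}
The only root above $qv$ is $qa\,(r+2+2\sqrt{1+r-r/q})=qv/z$. Finally, for $j\le q$,
\[
qw_j^*=\frac{q\sqrt{A_1}\,(\sqrt{A_1}+\sqrt{A_J})}{\lambda^2}=\frac{\lambda+qv}{2\lambda}=\frac{1+z}2.\qedhere
\]
\end{proof}

For $J=2$ these are Theorems~13 and~15 of \cite{P}. As $r$ runs from $0$ to $\infty$, $z$ increases strictly from $0$ to $1$. Accordingly $x_E$ increases from the fixed effects value $1/2$ to $1$, while $x_D$ increases from $q/J$ to $1$.

\medskip
\textbf{Example 1.} Take two treatments, $N=100$, $K_j=10$, $\sigma_j^2=1$, $u=0.9$, $g=0$ and $V=\diag(2,\,1.5)$, so that $(a_1,a_2,a_3)=(3,\,2.5,\,1)$. The $A$-optimal group sizes are $(66,22,12)$ and the $D$-optimal ones are $(94,5,1)$. Equation \eqref{rank1} gives $\lambda^*\approx12.97$ and the $E$-optimal weights $(0.339,\,0.296,\,0.365)$. A moderate difference between the variances can thus make the optimal treatment groups very unequal.

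\subsection{$\Phi_p$-criteria}

The weights change the block structure of $M$ as well as its entries, so the usual convexity argument for design criteria does not apply. Theorem~\ref{tchar} provides a substitute.

\begin{thm}\label{tconv}
For $0\le p\le2$ the criterion $\Phi_p$ is strictly convex on $\mathcal W$. Hence the $\Phi_p$-optimal design is its unique stationary point on $\mathcal W$. For every finite $p\ge23$ there is a model with $J=3$ in which $\Phi_p$ is not convex.
\end{thm}

In the homogeneous model all $p$ can be handled, and equal treatment weights need not be assumed. A \textit{balancing step} replaces $w$ by $w'=\vartheta w+(1-\vartheta)w^\pi$, where $0\le\vartheta\le1$ and $w^\pi$ is $w$ with two treatment weights interchanged.

\begin{thm}\label{tbal}
Consider the homogeneous model.
\begin{enumerate}
\item[(a)] A balancing step does not increase $\Phi_p$ for any $p\in[0,\infty]$. A balancing step between exact designs does not increase $\phi(M)$ for any convex, Loewner increasing, orthogonally invariant function $\phi$ of positive definite matrices. Each of these criteria has an optimal exact design whose treatment group sizes differ by at most one.
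\item[(b)] For $0\le p<\infty$ the function $x\mapsto\Phi_p(w(x))$ is strictly convex. Its unique stationary point gives a design that is $\Phi_p$-optimal in $\mathcal W$.
\end{enumerate}
\end{thm}

The proofs are in Appendices~\ref{A3} and~\ref{A4}. By (a), an optimal exact design is found by comparing $N-q$ candidates, one for each size of the control group.

\subsection{Maximin efficient designs}

The designs above depend on the variance parameters. In the homogeneous model we now maximize the smallest efficiency over a range of these parameters (see \cite{MP} for this approach). The efficiencies
\[
\mathrm{eff}_E(w,r)=\frac{\min\mathrm E}{\mathrm E(w)},\qquad
\mathrm{eff}_D(w,r)=\exp\left(\frac{\min\mathrm D-\mathrm D(w)}{Nq}\right)
\]
depend on $K$, $u$ and $v$ only through $r$.

\begin{thm}\label{tmm}
Consider the homogeneous model with any $J\ge2$, and let $0<r_0<r_1<\infty$.
\begin{enumerate}
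\item[(a)] For $0<x<1$ we have $\inf_{r>0}\mathrm{eff}_E(w(x),r)=\min\{x,\,4x(1-x)\}$. The unique maximizer of $\inf_{r>0}\mathrm{eff}_E(w,r)$ in $\mathcal W$ is $w(3/4)$, and the maximum is $3/4$.
\item[(b)] The smallest $E$-efficiency over $[r_0,r_1]$ is maximized by $w(x)$, where $x$ is the unique point between $x_E(r_0)$ and $x_E(r_1)$ at which the efficiencies for $r_0$ and $r_1$ agree.
\item[(c)] Regard $x_D$ in \eqref{xD} as a function of $t$, and put $G(t)=tx_D+q\ln x_D+\ln(1-x_D)$ and $t_i=N\ln(1+r_i)$. The smallest $D$-efficiency over $[r_0,r_1]$ is maximized by $w(x)$ with
\[
x=\frac{G(t_1)-G(t_0)}{t_1-t_0}.
\]
\end{enumerate}
\end{thm}

The proof is in Appendix~\ref{A5}. By (a), the design $w(1/2)$, which is $E$-optimal for fixed effects, guarantees only the efficiency $1/2$.

\medskip
\textbf{Example 2.} Let $K=10$, $u=0.9$ and $v=2$, so that $r=2$. The table shows the locally optimal total treatment weight and the $E$-efficiencies of the maximin design and of the fixed effects design.
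\begin{center}
\begin{tabular}{c|ccc}
$J$&$x_E$&$\mathrm{eff}_E(w(3/4),2)$&$\mathrm{eff}_E(w(1/2),2)$\\ \hline
2&0.667&0.951&0.879\\
3&0.646&0.940&0.915\\
5&0.640&0.936&0.925
\end{tabular}
\end{center}

\section{Discussion and Conclusions}

The $A$-, $D$- and $E$-optimal weights for prediction are now determined for any number of treatments and any covariance matrix with nonsingular $V$. The criteria behave quite differently. The $A$- and $D$-criteria contain a term proportional to $N$, which favours the groups whose observations reveal most about the individual effects. The $E$-criterion has no such term, and its optimal weights are the same for all $N$.

Some questions remain. Outside the homogeneous model we have not characterized the $\Phi_p$-optimal designs for $2<p<\infty$, and we have not decided convexity for $2<p<23$. The maximin results cover the $D$- and $E$-criteria in the homogeneous model only. All criteria refer to the BLUP with the true variance parameters, so the additional error caused by estimating them is not included.

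\appendix
\section{Appendix}

\subsection{Proofs of Theorems~\ref{tblup}--\ref{tchar}}\label{A1}

\textit{Theorem~\ref{tblup}.} For an individual $i$ in group $j$ let $y_i$ and $\psi_i$ be the centred versions of $\bar Y_{j,i}$ and $\Psi_i$, and put $\eta_i=\psi_i-c_jy_i/a_j$. Bars denote group means. Since $\Cov(\psi_i,Y_{jik})=c_j$ and $\Cov(y_i,Y_{jik})=a_j$, the vector $\eta_i$ is uncorrelated with all observations. Its covariance matrix is $S_j$. The proposed estimator and predictor are unbiased, with errors
\begin{equation}\label{err}
\hat\Psi_0-\Psi_0=\sum_k\ell_k\bar y_k,\qquad
\hat\Psi_i-\Psi_i=\sum_k\ell_k\bar y_k-\frac{c_j}{a_j}\bar y_j-\eta_i .
\end{equation}
Any other linear unbiased choice differs from these by linear functions of the data whose mean is zero for all $\mu$ and $\Psi_0$. The coefficients of such a function sum to zero within each group. Now $\bar y_k$ has the same covariance with all observations in group $k$ and is uncorrelated with the others. Hence the errors \eqref{err} are uncorrelated with every such function, which proves optimality.

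\medskip
\textit{Theorem~\ref{tmse}.} The first claim follows from $\mathrm{var}(\bar y_k)=a_k/n_k$. Transform the errors in group $j$ by an orthogonal $n_j\times n_j$ matrix with first row $\one^\top/\sqrt{n_j}$. By \eqref{err}, the other $n_j-1$ rows give orthonormal contrasts of the vectors $-\eta_i$. These have covariance matrix $S_j$ and are uncorrelated with one another and with all $\bar y_k$ and $\bar\eta_k$. The first row gives
\[
\delta_j=\sqrt{n_j}\Bigl(\sum_k\ell_k\bar y_k-\bar\psi_j\Bigr).
\]
Using $\Cov(\bar\psi_j,\bar y_j)=c_j/n_j$ and $\Cov(\bar\psi_j)=V/n_j$, we get
\[
\Cov(\delta_j,\delta_k)=\sqrt{w_jw_k}\left(P(w)-\frac{\ell_kc_k^\top}{w_k}-\frac{c_j\ell_j^\top}{w_j}\right)+1_{\{j=k\}}V .
\]
This is block $(j,k)$ of $R(w)$.

\medskip
\textit{Theorem~\ref{tchar}.} Let the columns of the $J\times q$ matrix $O$ form an orthonormal basis of the orthogonal complement of $\sqrt w=(\sqrt{w_1},\dots,\sqrt{w_J})^\top$. Put $B=(O\otimes I_q)^\top C$. In the orthonormal basis formed by the columns of $U$ and $O\otimes I_q$, the matrix $R(w)$ becomes
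\begin{equation}\label{block}
\tilde R=\begin{pmatrix}P(w)-V&-B^\top\\-B&I_q\otimes V\end{pmatrix}.
\end{equation}
Since $OO^\top=I-\sqrt w\sqrt w^\top$, identity \eqref{key} gives, for every $q\times q$ matrix $X$,
\begin{equation}\label{BB}
B^\top(I_q\otimes X)B=\sum_j\frac{c_j^\top Xc_j}{w_j}\ell_j\ell_j^\top-VXV .
\end{equation}
Take $X=(\lambda I-V)^{-1}$. The Schur complement of the lower right block in $\lambda I-\tilde R$ is then
\begin{equation}\label{schur}
\lambda I+V+V^2(\lambda I-V)^{-1}-P(\lambda,w)=T(\lambda,w),
\end{equation}
which proves \eqref{char}. The formula for $M$ follows from Theorem~\ref{tmse} and $\det(\lambda I-S_j)=\det(\lambda I-V)\,a_j(\lambda)/a_j$.

For rational $w$ the matrix $R(w)$ is a covariance matrix. By continuity it is nonnegative definite for all $w\in\mathcal W$. It is nonsingular because $\det R(w)=(\det V)^q\det P(0,w)>0$. \qed

\subsection{Proofs of Lemma~\ref{lE} and Theorem~\ref{tE}}\label{A2}

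The lower right block in \eqref{block} shows $\mathrm E(w)\ge v_{\max}$. Let $\lambda>v_{\max}$ and $\Delta=\diag(w_j/a_j(\lambda))$. By \eqref{schur}, $\mathrm E(w)\le\lambda$ holds if and only if $T(\lambda,w)\succeq0$. With
\[
F=\lambda^{-1}(\lambda I-V)^{1/2}L\Delta^{-1/2},
\]
this reads $FF^\top\preceq I$. That is equivalent to $F^\top F\preceq I$, and so to $Q(\lambda)\preceq\Delta$. The same steps apply to strict inequalities, and the lemma follows.

We next determine when $\mathrm E(w)=v_{\max}$. Suppose this holds, and let $e$ be an eigenvector of $V$ for $v_{\max}$. For every nonzero $o\perp\sqrt w$, the vector $o\otimes e$ maximizes the Rayleigh quotient of $R(w)$ and is therefore an eigenvector. Hence
\[
0=U^\top R(w)(o\otimes e)=-\sum_j\frac{o_j}{\sqrt{w_j}}\,(c_j^\top e)\,\ell_j .
\]
It follows that $(c_j^\top e)\ell_j/w_j$ does not depend on $j$. Averaging with the weights $w_j$ and using \eqref{key} shows that it equals $Ve\ne0$. Thus all $\ell_j$ are parallel, which forces $J=2$. Moreover $w=(1+g/V,-g/V)$, which belongs to $\mathcal W$ exactly when $-V<g<0$.

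For this design $B=0$, so $\mathrm E(w)=\max\{P(w)-V,V\}$. This equals $V$ exactly when $a_1/(V+g)-a_2/g\le2$. We have proved (a), and also that $\lambda^*:=\min\mathrm E>v_{\max}$ in all other cases.

For (b) we use semidefinite duality \cite[Theorem~3.1]{VB}: if a semidefinite program and its dual are both strictly feasible, then both optima are attained and they are equal. Problem \eqref{gamma} has the form of the max-cut relaxation \cite{GW}. It and its dual are strictly feasible, so
\begin{equation}\label{dual}
\gamma(\lambda)=\min\Bigl\{\sum_j\omega_j:\ \diag(\omega_j/a_j(\lambda))\succeq Q(\lambda)\Bigr\}.
\end{equation}
Every feasible $\omega$ has positive entries, since $Q(\lambda)$ has a positive diagonal.

Let $\omega$ be a minimizer. If $\gamma(\lambda)\le1$, Lemma~\ref{lE} applied to the design $\omega/\gamma(\lambda)$ gives $\lambda^*\le\lambda$, with strict inequality if $\gamma(\lambda)<1$. Conversely, if $\lambda^*\le\lambda$, an $E$-optimal design is feasible in \eqref{dual}, so $\gamma(\lambda)\le1$. If $\lambda^*<\lambda$, it remains feasible after multiplication by a factor slightly below one, so $\gamma(\lambda)<1$. Therefore $\gamma(\lambda)=1$ if and only if $\lambda=\lambda^*$.

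Now let $w$ be any $E$-optimal design and put $\Delta=\diag(w_j/a_j(\lambda^*))$. The matrices $\Delta-Q(\lambda^*)$ and $Z^*$ are nonnegative definite, and the trace of their product is $1-\gamma(\lambda^*)=0$. Hence the product vanishes. Its diagonal gives $w_j=(Q(\lambda^*)Z^*)_{jj}$, which proves (b) and uniqueness.

In case (c) all entries of $\lambda I-V$ are nonnegative. So $Q(\lambda)_{jk}\ge0$ and $Q(\lambda)_{jJ}\le0$ for $j,k\le q$. Every feasible $Z$ satisfies $|Z_{jk}|\le\sqrt{a_j(\lambda)a_k(\lambda)}$. The maximum in \eqref{gamma} is therefore attained at $Z=\rho\rho^\top$ with
\[
\rho=\bigl(\sqrt{a_1(\lambda)},\dots,\sqrt{a_q(\lambda)},-\sqrt{a_J(\lambda)}\bigr)^\top .
\]
Since $L\rho=d(\lambda)$, part (b) becomes \eqref{rank1}. \qed

\subsection{Proof of Theorem~\ref{tconv}}\label{A3}

The terms involving $S_j$ are affine in $w$, so only $R=R(w)$ matters. Primes denote derivatives at $\epsilon=0$ along a line $w_j(1+\epsilon h_j)$ in $\mathcal W$, with $h\ne0$. For $s\ge0$ let
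\[
H_s=-T(-s,w)=s^2(sI+V)^{-1}+P(-s,w).
\]
We have $0<\tau_j\le a_j(-s)\le a_j$, so $H_s$ is positive definite. By \eqref{char}, $f_s=\ln\det(sI+R)$ differs from $\ln\det H_s$ by a term not depending on $w$. Put $\zeta_j=\sqrt{a_j(-s)/w_j}\,H_s^{-1/2}\ell_j$. Then $\sum_j\zeta_j\zeta_j^\top\preceq I$ and
\[
f_s''=2\sum_jh_j^2\|\zeta_j\|^2-\sum_{j,k}h_jh_k(\zeta_j^\top\zeta_k)^2 .
\]
The double sum is the squared Frobenius norm of $\sum_jh_j\zeta_j\zeta_j^\top$, so it is nonnegative. Because $h_jh_k\le(h_j^2+h_k^2)/2$ and $\sum_k(\zeta_j^\top\zeta_k)^2\le\|\zeta_j\|^2$, it is at most $\sum_jh_j^2\|\zeta_j\|^2$. Thus
\begin{equation}\label{second}
0<\sum_jh_j^2\|\zeta_j\|^2\le f_s''\le2\sum_jh_j^2\|\zeta_j\|^2 .
\end{equation}
Taking $s=0$ settles $p=0$.

Let $s>0$. By \eqref{schur}, $H_s^{-1}$ is the leading block of $(sI+\tilde R)^{-1}$, so $H_s^{-1}\prec I/s$. With \eqref{second} and \eqref{trR} this gives
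\[
0<f_s''<\frac2s\sum_jh_j^2\,\frac{a_j\|\ell_j\|^2}{w_j}=\frac{(\tr R)''}{s}.
\]
Hence $\ln\det(I+R/s)$ and $\tr R/s-\ln\det(I+R/s)$ are both strictly convex in $w$. Rescaling the variable of integration by each eigenvalue shows that, with constants $C_p>0$,
\begin{align*}
\tr R^p&=C_p\int_0^\infty\ln\det(I+R/s)\,s^{p-1}\,ds&&(0<p<1),\\
\tr R^p&=C_p\int_0^\infty\bigl(\tr R/s-\ln\det(I+R/s)\bigr)s^{p-1}\,ds&&(1<p<2).
\end{align*}
These functions are therefore strictly convex. The case $p=1$ is clear from \eqref{trR}.

For $p=2$, formula \eqref{block} gives $\tr R^2=\tr(P-V)^2+2\tr B^\top B+q\tr V^2$ with $P=P(w)$. The second term is convex by \eqref{BB}. The first has second derivative $2\tr(P')^2+2\tr((P-V)P'')$. This is positive, since $P-V\succ0$ and $0\ne P''\succeq0$.

For the last assertion take $J=3$, $V=\diag(1,\epsilon)$, $g=0$ and $u=\sigma_j^2/K_j=\epsilon/2$. For $0<x_1<1$, $|x_2|<1$ and small $\epsilon$ consider the design
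\[
w=\bigl(1-x_1,\ x_1-2\epsilon(1-x_2),\ 2\epsilon(1-x_2)\bigr),
\]
which is affine in $(x_1,x_2)$. Put $b_i=1/(1-x_i)$. As $\epsilon\to0$, the polynomial \eqref{char} tends to
\[
\lambda^3(\lambda-1)\bigl(\lambda^2-(b_1+b_2)\lambda+b_2(b_1+1)/2\bigr).
\]
Let $f(x_1,x_2)$ be the sum of the $p$-th powers of the roots of the quadratic factor. If $\Phi_p$ were convex for all $\epsilon$, then $f$ would be convex for $x_1>0$.

Both roots equal $1$ at the origin, and $f$ is analytic near that point. The roots are the eigenvalues of $I+X$, where
\[
X=\begin{pmatrix}b_1-1&k\\k&b_2-1\end{pmatrix},\qquad k^2=\frac{(b_1-1)b_2}2 .
\]
In $f=\sum_m\binom pm\tr X^m$ only the terms with $m\le4$ contribute to the quadratic Taylor part, which is
\[
\frac{p(p+1)(p^2+5p+18)}{48}\,x_1^2+\frac{p^2(p-1)}4\,x_1x_2+\frac{p(p+1)}2\,x_2^2 .
\]
Its discriminant $p^2(p^4-20p^3-55p^2-82p-36)/48$ is positive for $p\ge23$. The Hessian of $f$ is then indefinite near the origin, a contradiction. \qed

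\subsection{Proof of Theorem~\ref{tbal}}\label{A4}

(a) For $p<1$ the claim on balancing steps follows from Theorem~\ref{tconv} and the symmetry of the treatments. For the other criteria we adapt the standard argument of averaging over permutations.

Put $\kappa(y)=\sqrt{1/y-1}$. By \eqref{BB}, the columns of $B$ are orthogonal with lengths $v\kappa(w_j)$, $j\le q$. The lower right block of \eqref{block} is $vI$. Hence $R(w)$ is orthogonally similar to $R_0(b,k)\oplus vI_{q^2-q}$, where $b_j=1/w_j$, $k_j=\kappa(w_j)$ and
\begin{equation}\label{R0}
R_0(b,k)=\begin{pmatrix}(a+v)\diag(b)-vI+\dfrac a{w_J}\one\one^\top&v\diag(k)\\[2mm] v\diag(k)&vI\end{pmatrix}.
\end{equation}
The matrices $S_1,\dots,S_q$ have the same spectrum, so a balancing step does not change the contribution of the $S_j$. It suffices to show that it does not increase $\phi(R_0)$ for convex, increasing, orthogonally invariant $\phi$. This covers $1\le p\le\infty$ as well.

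The function $\kappa$ is not convex on $(0,1)$. Nevertheless, for distinct positive $y_1,y_2$ with $y_1+y_2<1$ and $0<\vartheta<1$,
\begin{equation}\label{chord}
\kappa(\vartheta y_1+(1-\vartheta)y_2)\le\vartheta\kappa(y_1)+(1-\vartheta)\kappa(y_2).
\end{equation}
To see this, let $\kappa_i=\kappa(y_i)$ and let $\kappa_0$ be the right-hand side. The inverse function $h(k)=1/(1+k^2)$ has the second divided difference
\[
h[\kappa_0,\kappa_1,\kappa_2]=\frac{\kappa_1\kappa_2+\kappa_0(\kappa_1+\kappa_2)-1}{(1+\kappa_0^2)(1+\kappa_1^2)(1+\kappa_2^2)}.
\]
It is positive because $y_1+y_2<1$ implies $\kappa_1\kappa_2>1$. So $h(\kappa_0)\le\vartheta y_1+(1-\vartheta)y_2$, and applying the decreasing function $\kappa$ gives \eqref{chord}.

Let $(b',k')$ belong to $w'$, and put $(\bar b,\bar k)=\vartheta(b,k)+(1-\vartheta)(b^\pi,k^\pi)$. Componentwise we have $b'\le\bar b$ and, by \eqref{chord}, $0\le k'\le\bar k$. Then
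\[
\phi(R_0(b',k'))\le\phi(R_0(\bar b,k'))\le\phi(R_0(\bar b,\bar k))\le\phi(R_0(b,k)).
\]
The first inequality uses monotonicity. The second holds because $k'$ is a convex combination of the vectors $(\pm\bar k_1,\dots,\pm\bar k_q)$, and such sign changes are orthogonal similarities of $R_0$. The third uses convexity and invariance under the interchange $\pi$.

If two treatment groups differ in size by at least two, moving one individual from the larger to the smaller is a balancing step. It decreases $\sum_jn_j^2$, so finitely many such moves lead to the exact design claimed.

\medskip
(b) Finitely many balancing steps turn any $w$ into $w(1-w_J)$, since each step can set one more treatment weight equal to their mean. It remains to prove strict convexity in $x$, and by Theorem~\ref{tconv} we may take $p>0$. By \eqref{char}, the characteristic polynomial of $R(w(x))$ is $(\lambda-v)^{q^2-q}\chi_1^{q-1}\chi_2$, where
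\begin{equation}\label{chi}
\chi_1(\lambda)=\lambda^2-\frac{qv\lambda}x-\frac{qa(\lambda-v)}x,\qquad
\chi_2(\lambda)=\lambda^2-\frac{qv\lambda}x-\frac{qa(\lambda-v)}{x(1-x)}.
\end{equation}
Substitute $m=v/\lambda$. The roots of $\chi_1$ correspond to $m=\frac{1+r}2(1\pm\sqrt y)$, where $y=1-4rx/(q(1+r)^2)$ lies in $(0,1)$ and is affine in $x$. Their contribution to $\Phi_p$ is convex, because $(1+\sqrt y)^{-p}+(1-\sqrt y)^{-p}$ is a power series in $y$ with positive coefficients.

The roots of $\chi_2$ correspond to the solutions of $m^2-(1+r(1-x))m+rx(1-x)/q=0$. These are the eigenvalues of
\begin{equation}\label{pencil}
\Gamma(x)=\begin{pmatrix}1&0\\0&0\end{pmatrix}+(1-x)\begin{pmatrix}r-r/q&\omega\\ \omega&r/q\end{pmatrix},\qquad \omega^2=\frac rq\Bigl(1+r-\frac rq\Bigr).
\end{equation}
This matrix is positive definite, affine in $x$ and not constant. The trace of the power $-p$ is strictly convex on positive definite matrices, so the contribution $v^p\tr\Gamma(x)^{-p}$ is strictly convex. \qed

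\subsection{Proof of Theorem~\ref{tmm}}\label{A5}

By Theorem~\ref{tbal}, $w(1-w_J)$ is at least as efficient as $w$ for every $r$. We may therefore maximize over the designs $w(x)$.

In \eqref{chi} we have $\chi_2(v)<0$, and $\chi_1>\chi_2$ on $(v,\infty)$. So $\mathrm E(w(x))$ is the only root of $\chi_2$ above $v$. For $c\ge1$ it follows that $\mathrm{eff}_E(w(x),r)\ge1/c$ if and only if $\chi_2(c\lambda^*)\ge0$. We use the parameter $z=qv/\lambda^*\in(0,1)$ in place of $r$. By \eqref{quad}, $qa/\lambda^*=(1-z)^2/(4(1-z/q))$, and the condition becomes
\begin{equation}\label{conc}
c^2-\frac{cz}x-\frac1{4x(1-x)}\left((1-z)^2+(c-1)\frac{(1-z)^2}{1-z/q}\right)\ge0 .
\end{equation}
The left-hand side is concave in $z$, since the square of an affine function divided by a positive affine function is convex.

(a) By concavity, \eqref{conc} holds for all $z\in(0,1)$ if and only if it holds in the limits $z\to0$ and $z\to1$. These give $c\ge1/(4x(1-x))$ and $c\ge1/x$. The smallest efficiency is thus $\min\{x,4x(1-x)\}$, which attains its maximum $3/4$ only at $x=3/4$.

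In particular, every maximin design $w$ has $w_J=1/4$. For $j\le q$, the principal submatrix of \eqref{R0} with indices $j$ and $q+j$ dominates $v(k_j,1)^\top(k_j,1)$. Hence $\mathrm E(w)\ge v/w_j$ and $\mathrm{eff}_E(w,r)\le qw_j/z$. Letting $z\to1$ gives $qw_j\ge3/4$ for all $j\le q$, so $w=w(3/4)$.

(b) For each $c\ge1$ the solutions $z$ of \eqref{conc} form an interval. The smallest efficiency over $[r_0,r_1]$ is therefore attained at an endpoint. For fixed $r$ the efficiency is proportional to the smallest eigenvalue of \eqref{pencil}. It is thus concave in $x$, and its only maximizer is $x_E(r)$.

Between $x_E(r_0)$ and $x_E(r_1)$, the efficiency for $r_0$ decreases strictly from $1$ and that for $r_1$ increases strictly to $1$. Outside this interval both improve as $x$ moves towards it. The minimum of the two is therefore largest at their crossing point in the interval.

(c) By \eqref{D},
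\[
\mathrm D(w(x))-\min\mathrm D=G(t)-tx-q\ln x-\ln(1-x),
\]
where $G(t)=\max_y\{ty+q\ln y+\ln(1-y)\}$. As a maximum of affine functions, $G$ is convex. The worst case is therefore at $t_0$ or $t_1$. For fixed $t$ the displayed loss is strictly convex in $x$ and vanishes at $x_D(t)$, which increases strictly with $t$. As in (b), the best $x$ equates the losses at $t_0$ and $t_1$. This gives $G(t_0)-t_0x=G(t_1)-t_1x$. \qed

\begin{thebibliography}{99}
\bibitem{FN} Fackle-Fornius, E. and Nyquist, H. (2015). Optimal allocation to treatment groups under variance heterogeneity. \textit{Statistica Sinica} \textbf{25}.
\bibitem{F} Fox, B. (1966). Discrete optimization via marginal analysis. \textit{Management Science} \textbf{13}, 210--216.
\bibitem{GP} Gladitz, J. and Pilz, J. (1982). Construction of optimal designs in random coefficient regression models. \textit{Math. Operationsforsch. Statist., Ser. Statistics} \textbf{13}, 371--385.
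\bibitem{GW} Goemans, M. X. and Williamson, D. P. (1995). Improved approximation algorithms for maximum cut and satisfiability problems using semidefinite programming. \textit{J. ACM} \textbf{42}, 1115--1145.
\bibitem{K} Kiefer, J. (1974). General equivalence theory for optimum designs (approximate theory). \textit{Ann. Statist.} \textbf{2}, 849--879.
\bibitem{MP} M\"uller, C. H. and P\'azman, A. (1998). Applications of necessary and sufficient conditions for maximin efficient designs. \textit{Metrika} \textbf{48}, 1--19.
\bibitem{P} Prus, M. (2018). Optimal designs in multiple group random coefficient regression models. arXiv:1807.10042.
\bibitem{Pvar} Prus, M. (2018). Various optimality criteria for the prediction of individual response curves. arXiv:1808.03993.
\bibitem{Pmm} Prus, M. (2018). Optimal designs for minimax-criteria in random coefficient regression models. arXiv:1811.03472.
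\bibitem{Ptwo} Prus, M. (2018). Optimal designs for prediction in two treatment groups random coefficient regression models. arXiv:1812.09514.
\bibitem{Peq} Prus, M. (2020). Equivalence theorems for compound design problems with application in mixed models. arXiv:2007.14971.
\bibitem{Pmv} Prus, M. (2023). Optimal designs for prediction of random effects in two-groups models with multivariate response. \textit{J. Multivariate Anal.} \textbf{198}.
\bibitem{PS} Prus, M. and Schwabe, R. (2016). Optimal designs for the prediction of individual parameters in hierarchical models. \textit{J. R. Stat. Soc. B} \textbf{78}, 175--191.
\bibitem{Ro} Rosa, S. (2016). Optimal designs for treatment comparisons represented by graphs. arXiv:1612.06571.
\bibitem{RH} Rosa, S. and Harman, R. (2015). Optimal approximate designs for estimating treatment contrasts resistant to nuisance effects. arXiv:1504.06079.
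\bibitem{SM} Schou, I. M. and Marschner, I. C. (2017). Design of clinical trials involving multiple hypothesis tests with a common control. \textit{Biometrical Journal} \textbf{59}.
\bibitem{VB} Vandenberghe, L. and Boyd, S. (1996). Semidefinite programming. \textit{SIAM Review} \textbf{38}, 49--95.
\end{thebibliography}

\end{document}
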